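# How Tight Must a Model Be for Multi-batch Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-batch reinforcement learning (RL) when the agent starts with a model, such as a simulator, whose transition probabilities are correct up to a factor $e^{\pm\epsilon}$. For a Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$, we give a polynomial-time algorithm whose regret in $K$ episodes is $\tilde O(\sqrt{SAH^3K})$ plus a lower-order term, using
$$O\Big(\frac{H\min\{\epsilon^2,\,S\epsilon^3\}}{\ln K}+\log_2\log_2K\Big)$$
batches. When $S$ is at least polylogarithmic, we show that the first term is necessary up to the logarithm of the number of batches. The accuracy at which a model removes the polynomial dependence of batch complexity on the horizon is therefore $\tilde\Theta(\max\{H^{-1/2},(SH)^{-1/3}\})$. Earlier analyses use accuracy $1/H$.

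The proofs rest on two results about time-inhomogeneous Markov chains: a perturbation inequality that is cubic in $\epsilon$, and a spline construction showing that its rate is optimal.

## 1 Introduction

An RL agent explores by revising its policy in the light of what it has seen. In clinical trials and hardware design each revision is expensive, so the episodes are grouped into a few batches with one policy per batch.

Zhang et al. (2022) obtained regret $\tilde O(\sqrt{SAH^3K})$ with $O(H+\log_2\log_2K)$ batches, and proved a lower bound of $\Omega(H/\log_AK+\log_2\log_2K)$ batches. Their algorithm spends its first $2H$ batches building a *tight* confidence region, in which the relevant transition probabilities are known up to a factor $e^{\pm1/H}$. Such a region predicts the occupancy distribution of every policy up to a constant factor. After that, $O(\log_2\log_2K)$ batches suffice.

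Applications with expensive deployments often have a model from the start, supplied by a simulator or an earlier study. Its relative error is unlikely to be as small as $1/H$. This suggests treating tightness as a parameter.

**Definition 1 (Multi-batch RL with an $\epsilon$-tight prior).** The agent is given $\epsilon\in(0,1]$ and a transition model $\tilde P$. The true model $P$ satisfies
$$e^{-\epsilon}\tilde P_{h,s,a}(s')\le P_{h,s,a}(s')\le e^{\epsilon}\tilde P_{h,s,a}(s')\qquad\text{for all }h,s,a,s'.$$
The agent fixes $M$ batch lengths summing to $K$. In each batch it runs one Markov policy, chosen from the data of earlier batches.

**Question 1.** *How many batches does near-optimal regret require, as a function of $\epsilon$?*

Errors of size $\epsilon$ can compound over $H$ steps, which suggests the answer $\epsilon H$. Relative entropy suggests $\epsilon^2H$. We show that the second guess is right for large state spaces, and that a cubic law takes over when $S<1/\epsilon$. Throughout, let
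$$\rho=\min\{\epsilon^2,\;S\epsilon^3\}.$$

**Theorem 1.** *Given an $\epsilon$-tight prior, Algorithm 1 uses $\log_2\log_2K+O(1+H\rho/\ln K)$ batches and runs in polynomial time. With probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le\tilde O\big(\sqrt{SAH^3K}+S^5A^4H^6K^{0.45}\big).$$

Here $\tilde O$ hides logarithms of $S,A,H,K,1/\delta$. The following lower bound complements this result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $1\le M\le K$. In each case below there are a prior and a reward function such that every $M$-batch algorithm suffers the stated expected regret on some MDP for which the prior is $\epsilon$-tight.*

*(a) The regret is at least $K^{0.9}/2$ if*
$$S\ge C\ln^3(2/\epsilon)\ln(2M)\quad\text{and}\quad M\le\frac{H}{C\ln K}\min\Big\{\epsilon^2,\frac{S\epsilon^3}{\ln(2M)}\Big\}.$$
*This holds even if policies are history-dependent and batch lengths depend on earlier batches.*

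*(b) The regret is at least $\frac1{16}\sqrt K\,(\epsilon^2K)^{2^{-M-1}}$ if $\epsilon^2K\ge1$.*

Suppose $S\ge C\ln^3(2/\epsilon)\ln(2H)$. By (a), regret below $K^{0.9}/2$ requires $M\ln(2M)=\Omega(H\rho/\ln K)$. If also $S\ge\ln(2H)/\epsilon$, it requires $M=\Omega(H\rho/\ln K)$, which matches Theorem 1 up to a constant. Part (b) is the usual bandit obstruction: regret $\Gamma\sqrt K$ with $\Gamma\ge1$ requires $\log_2\ln(\epsilon^2K)-\log_2\ln(16\Gamma)-1$ batches.

Theorem 1 is proved in Appendices C and D, and Theorem 2 in Appendix B.

**Our contribution.** We determine, up to a logarithmic factor, how the accuracy of a prior model trades against deployments. In particular, let $K$ be a sufficiently large polynomial in $S,A,H$, and let $S$ be at least polylogarithmic. Then polylogarithmically many batches give near-optimal regret if and only if
$$\epsilon=\tilde O\big(\max\{H^{-1/2},(SH)^{-1/3}\}\big).$$
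At the other end, a prior with any fixed relative error, however small, can still leave $\Omega(H/\ln K)$ batches necessary, even with $O(\ln H)$ states.

## 2 Related Works

**Learning with limited adaptivity.** The $\log\log K$ schedule and its lower bound come from batched bandits (Perchet et al., 2016; Gao et al., 2019). Layer-by-layer exploration and lower bounds based on combination locks were developed by Huang et al. (2022), Qiao et al. (2022) and Zhang et al. (2022). Barnea et al. (2026) show that reward-free exploration in $M<H$ phases needs $\Omega(A^{H/M}/M)$ agents per phase. These results assume no prior model. A multiplicatively accurate prior reveals a deterministic lock completely, so our lower bound needs a different construction.

**Approximate models.** The simulation lemma (Kearns and Singh, 2002) charges a model error once per step. Wagenmaker et al. (2024) proposed transferring exploration policies from a simulator, with guarantees for per-step total variation error $O(1/H)$. Our assumption is entrywise, and our results cover errors far above $1/H$. For time-homogeneous chains, multiplicative perturbation bounds can be independent of the horizon (O'Cinneide, 1993; Li et al., 2021). Lemma 2 below rules this out for time-inhomogeneous chains.

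**Testing with limited memory.** The coin problem asks for a narrow branching program that detects a small bias in $n$ coin tosses (Brody and Verbin, 2010; Steinberger, 2013). Braverman et al. (2021) proved that for bias $n^{-c}$, logarithmic width suffices if $c<1/3$ and polynomial width is necessary if $c>1/3$. The exponent $3$ is their discovery. We also borrow from this line of work the ideas of following acceptance probabilities layer by layer and of using recursions in which widths add. Our application needs the precise dependence on the width, state-dependent perturbations, and control of rare events.

The quadratic half of Lemma 1 is known from composition theorems in differential privacy (Bun and Steinke, 2016; Mironov, 2017). Dominating each step by a binary experiment follows Kairouz et al. (2015).

## 3 Preliminaries

**Episodic reinforcement learning.** The MDP has a fixed initial state $s_1$ and a known reward function with values in $[0,1]$. We assume $S,A,H\ge2$ and $K\ge4$. Policies are Markov and may randomize. With $V^\pi$, $V^*$ and $Q^*$ the usual value functions,
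$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^{(k)}}(s_1)\big).$$

**Notations.** We write $x=(h,s,a)$ for a triple, $r(x)$ for its reward and $P_x$ for its transition vector. A *model* $R$ may have rows summing to less than one, in which case the missing mass is lost. Let $d_R^\pi(x)$ be the probability that $\pi$ visits $x$ under $R$. Put
$$d^\pi=d_P^\pi,\qquad u(x)=\max_\pi d^\pi(x),\qquad\iota=\ln(9S^2AHK/\delta).$$
Within a batch, $N(x)$ is the number of visits to $x$ and $\hat P_x$ is the empirical transition vector. If $x$ is not visited, we set $N(x)=1$ and $\hat P_x=0$. Finally, $\mathbb V(p,v)=pv^2-(pv)^2$.

## 4 Technique Overview

### 4.1 Exploration by Windows

We divide the horizon into windows of $L$ layers and spend one batch on each. The policy for a window is planned in a hybrid model, which uses estimated transitions before the window and the prior inside it.

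This works if a triple that is reasonably likely under one of $P,\tilde P$ is not too unlikely under the other. We can afford to lose a small power of $K$. The batch complexity is then governed by the largest $L$ for which this comparison holds.

### 4.2 Technical Challenges

**Difficulty in transferring coverage.** Visit probabilities under the two models can differ by a factor $e^{\Omega(\epsilon L)}$. A uniform comparison of ratios therefore stops at $L\approx\ln K/\epsilon$. Comparing the laws of whole trajectories reaches $L\approx\ln K/\epsilon^2$, after which those laws can be almost singular. To go further, we must use the fact that the current state retains little of the trajectory.

**Difficulty in hiding the good policy.** With an $\epsilon$-tight prior, any unknown advantage of one action over another is small. A lock must accumulate many weak signals, and its only memory is the state. Counting the signals takes about $1/\epsilon$ states, which are not available in the cubic regime.

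### 4.3 Key Techniques

**A cubic perturbation inequality.** The following lemma permits $L\approx\ln K/\rho$.

**Lemma 1.** *Let $P_1,\dots,P_L$ and $\tilde P_1,\dots,\tilde P_L$ be stochastic $S\times S$ matrices with $e^{-\epsilon}\tilde P_h\le P_h\le e^\epsilon\tilde P_h$ entrywise. Let $\mu\ge0$ be a row vector of mass at most one, and let $f\in[0,1]^S$. Put $p=\mu P_1\cdots P_Lf$ and $q=\mu\tilde P_1\cdots\tilde P_Lf$. Then, for $0<\gamma\le1/2$,*
$$p\le q^{1-\gamma}\exp\Big(L\min\Big\{\frac{\epsilon^2}{\gamma},\frac{16S\epsilon^3}{\gamma^2}\Big\}\Big)\le q^{1-\gamma}e^{16L\rho/\gamma^2}.$$

The proof, in Appendix E.1, follows the best constant in the inequality $p\le cq^\alpha$ through the layers. One step can raise $\ln c$ by order $\epsilon^2$. However, it can do so only for exponents $\alpha$ in $2S$ intervals of length $O(\epsilon)$. Averaging over $\alpha$ gains the factor $S\epsilon$.

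When $\mu$ is a probability vector, the lemma also gives
$$|p-q|=O\big(\epsilon\min\{L^{1/2},(SL)^{1/3}\}\big).\tag{1}$$
To see this, exchange the chains or replace $f$ by $1-f$ so that $p\ge\max\{q,1/2\}$. Then use $p-q\le\ln(p/q)$ and take $\gamma=\epsilon\min\{L^{1/2},(SL)^{1/3}\}$. If this exceeds $1/2$, the claim is trivial.

**An optimal test with few states.** By (1), separating two chains by a constant takes $\Omega(1/\rho)$ steps. This many steps suffice.

**Lemma 2.** *There is an absolute constant $C_0$ such that, for $\epsilon\in(0,1]$ and every integer $S_0\ge C_0\ln^3(2/\epsilon)$, there are two Markov chains with the following properties.*

1. *They start in the same state, have at most $S_0$ states per layer, and run for $\ell\le C_0/\min\{\epsilon^2,S_0\epsilon^3\}$ steps.*
2. *Their kernels satisfy $|P_h-\tilde P_h|\le\frac\epsilon2\tilde P_h$ entrywise.*
3. *They end in "success" or "failure". Success has probability $49/97$ under $P$ and $48/97$ under $\tilde P$.*

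In Appendix E.2 we encode a pair of state distributions by a piecewise linear function, with one piece per state. We build this function from quadratic B-splines. Each spline is a sum of $8=2^3$ splines of half the width, which accounts for the cubic running time.

## 5 Algorithms

The main algorithm has three stages. The first explores the MDP and removes clearly bad actions. The second explores the remaining actions with longer batches, which are now cheap. The third eliminates policies. This division follows Zhang et al. (2022).

**Algorithm 1: Main Algorithm**

1. Set $\gamma=1/400$, $n_1=\lceil K^{0.45}\rceil$, $n_2=\lceil K^{0.67}\rceil$ and $L=\min\{H,\,1+\lfloor\gamma^3\ln n_1/(16\rho)\rfloor\}$.
2. Run Algorithm 2 with $n=n_1$ and all actions allowed. Call its output $\underline P^1$, and put $z(x)=1-\sum_{s'}\underline P^1_x(s')$.
3. Starting from $\underline V_{H+1}=\overline V_{H+1}=0$, compute
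$$\underline Q(x)=r(x)+\underline P^1_x\underline V_{h+1},\qquad\overline Q(x)=r(x)+\underline P^1_x\overline V_{h+1}+(H-h)z(x),$$
where $\underline V_h(s)$ and $\overline V_h(s)$ are the respective maxima over actions. From now on, allow $x=(h,s,a)$ only if $\overline Q(x)\ge\underline V_h(s)$.
4. Run Algorithm 2 with $n=n_2$. Call its output $\underline P^2$.
5. Run Algorithm 3.

The algorithm stops as soon as $K$ episodes have been played.

### 5.1 Guided Exploration

For a nonnegative vector $d$ on the allowed triples, let $\pi[d]$ choose $a$ at $(h,s)$ with probability proportional to $d(h,s,a)$. If all these entries vanish, it chooses any allowed action. Maxima over policies in Algorithm 2 range over policies that use allowed actions.

**Algorithm 2: Guided Exploration**

Split $[H]$ into $\lceil H/L\rceil$ consecutive windows of at most $L$ layers. For each window in order:

1. Let $R$ equal $\underline P$ on earlier windows and $\tilde P$ elsewhere.
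2. For every allowed $x$ in the window, find $\pi_x\in\arg\max_\pi d_R^\pi(x)$. Let $\bar d$ be the average of the vectors $d_R^{\pi_x}$.
3. Run $\nu=\pi[\bar d]$ for $n$ episodes.
4. For every allowed $x$ in the window, set
$$\underline P_x(s')=\Big(\max\Big\{\sqrt{\hat P_x(s')}-\sqrt{\iota/N(x)},\,0\Big\}\Big)^2.$$

Return $\underline P$.

### 5.2 Policy Elimination

The last stage works with occupancy vectors under the fixed model $\underline P^2$, so each surviving set is a polytope.

**Algorithm 3: Policy Elimination**

Let $\mathcal D_1=\{d^\pi_{\underline P^2}:\pi\text{ uses allowed actions}\}$. For $j=1,\dots,\lceil\log_2\log_2K\rceil$:

1. Set $K_j=\lceil2K^{1-2^{-j}}\rceil$ and $\beta_j=6\sqrt{SAH^3\iota/K_j}+8SAH^2\iota/K_j$.
2. Find $\mu_j\in\mathcal D_j$ such that, with $0/0=0$,
$$\max_{d\in\mathcal D_j}\sum_x\frac{d(x)}{\mu_j(x)}\le2SAH.\tag{2}$$
3. Run $\pi[\mu_j]$ for $K_j$ episodes, and put $\hat g(x)=\overline V_h(s)-r(x)-\hat P_x\overline V_{h+1}$.
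4. Set $\mathcal D_{j+1}=\{d\in\mathcal D_j:\langle d,\hat g\rangle\le\min_{d'\in\mathcal D_j}\langle d',\hat g\rangle+2\beta_j\}$.

## 6 Conclusion

An $\epsilon$-tight prior reduces the exploration cost of multi-batch RL to about $H\min\{\epsilon^2,S\epsilon^3\}/\ln K$ batches. Two gaps remain. In the cubic regime our bounds differ by a factor $\ln(2M)$. For $S$ below the polylogarithmic threshold of Theorem 2(a), we have no matching lower bound, and the coin problem suggests that fewer batches may suffice. We have not optimized constants or the lower-order regret term, whose exponent in $K$ is larger than that of Zhang et al. (2022).

## A Technical Lemmas

**Lemma 3.** *Let $X$ be binomial with parameters $n,p$.*

1. *With probability at least $1-e^{-\iota}$, $X\ge np/2-\iota$.*
2. *With probability at least $1-2e^{-\iota}$, $|\sqrt{X/n}-\sqrt p|\le\sqrt{\iota/n}$.*
3. *With probability at least $1-2e^{-\iota}$, the average of $n$ i.i.d. variables in $[0,H]$ with variance $v$ is within $\sqrt{2v\iota/n}+H\iota/n$ of its mean.*

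*Proof.* Parts 1 and 3 follow from the Chernoff and Bernstein inequalities. For part 2, the relative entropy form of Chernoff's bound gives $n\,\mathrm{kl}(X/n,p)\le\iota$ with the stated probability, and $\mathrm{kl}(p',p)\ge(\sqrt{p'}-\sqrt p)^2$. ∎

**Lemma 4.** *For any model $R$, the vectors $d_R^\pi$ of policies using allowed actions are exactly the nonnegative vectors $d$ on the allowed triples with*
$$\sum_ad(1,s,a)=\mathbb I[s=s_1],\qquad\sum_ad(h+1,s',a)=\sum_{s,a}d(h,s,a)R_{h,s,a}(s').$$
*Each such $d$ equals $d_R^{\pi[d]}$.*

*Proof.* Occupancy vectors satisfy these equations. Conversely, $d_R^{\pi[d]}=d$ follows by induction on $h$. ∎

## B Lower Bound (Proof of Theorem 2)

### B.1 Part (a)

**The construction.** For a large absolute constant $C_1$, set
$$w=\lceil C_1\ln(2M)\rceil,\qquad k=194w+\lceil76000\ln(2K^2)\rceil,\qquad S_0=\lfloor(S-1)/w\rfloor.$$
Since $M\le K$, we have $k=O(\ln K)$. If $C$ is large enough, the hypotheses let us apply Lemma 2 with this $S_0$, and its length satisfies $Mk\ell\le H-1$.

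An episode runs the test of Lemma 2 repeatedly, in $M$ blocks of $k$ tests. The state also holds a counter, initially $0$. A failure adds one to the counter, and a success subtracts one unless the counter is $0$. If the counter reaches $w$, the episode enters an absorbing dead state. After the last block the state stays fixed. This uses at most $wS_0+1\le S$ states. The only reward is $1$ at step $H$, paid to episodes that are alive.

Let $\tilde P_h$ and $\tilde P_h+D_h$ be the kernels of this process when the tests have success probability $48/97$ and $49/97$, respectively. Then $|D_h|\le\frac\epsilon2\tilde P_h$, and $D_h$ vanishes at the dead state.

The prior is $\tilde P$ for every action. Give each action a sign, using both signs. For independent uniform keys $\kappa_h\in\{-1,1\}$, the true model is
$$P_{h,s,a}=\tilde P_h(s,\cdot)+\kappa_h\operatorname{sgn}(a)D_h(s,\cdot).$$
The prior is $\epsilon$-tight for all keys, because $1\pm\epsilon/2\in[e^{-\epsilon},e^\epsilon]$.

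**The optimal value.** Consider a policy with $\operatorname{sgn}(a_h)=\kappa_h$. If we ignore death, its counter is a reflected walk whose stationary law is geometric with ratio $48/49$. Started at $0$, the counter is therefore at least $w$ at any given time with probability at most $(48/49)^w$.

The events that it is below $w$ at the successive times are decreasing in the independent failure indicators. By Harris's inequality, the probability of their intersection is at least the product of their probabilities. Thus
$$V_1^*(s_1)\ge\big(1-(48/49)^w\big)^{Mk}\ge\exp\big(-2Mk(48/49)^w\big)\ge K^{-0.1}.$$
The last two steps hold for large $C_1$. Indeed, $k=O(w\ln K)$ with an absolute constant, and $Mw(48/49)^w\to0$ uniformly in $M$ as $C_1\to\infty$.

**The agent's reward.** Say that an episode of batch $m$ *escapes* if it is alive at the end of block $m$. Condition on a history of the first $m-1$ batches with no escape. All its episodes were dead throughout block $m$, so the keys of that block are still independent and uniform.

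Follow one episode of batch $m$. At each layer $h$ of block $m$, the key $\kappa_h$ is independent of this episode's past and current action. Averaged over the keys, the episode therefore moves according to $\tilde P$.

Its $k$ tests in the block then fail independently with probability $49/97$. To survive, it needs the number of failures minus the number of successes to be at most $w\le k/194$. This difference has mean $k/97$. By Hoeffding's inequality, the episode escapes with probability at most
$$\exp\big(-k/(2\cdot194^2)\big)\le1/(2K^2).$$

A union bound over the $K$ episodes shows that some episode escapes with probability at most $1/(2K)$. Without an escape there is no reward, so the expected total reward is at most $1/2$. The regret, averaged over the keys, is at least $K^{0.9}-1/2\ge K^{0.9}/2$. ∎

### B.2 Part (b)

We adapt the standard argument for batched bandits. The first action leads to a state paying a single unit of reward with probability $1/2+\kappa\operatorname{sgn}(a)\Delta$, where $\kappa$ is a uniform sign. There is no other reward. The prior puts probability $1/2$ on this transition, and it is $\epsilon$-tight for all $\Delta\le\epsilon/8$.

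Let $\mathcal R$ be the worst-case expected regret over this family. Let $k_j$ be the total length of the first $j$ batches, and put $y_j=\max\{1,\epsilon^2k_j\}$.

Fix $j<M$ and take $\Delta=\epsilon/(8\sqrt{y_j})$. The relative entropy between the two laws of the first $j$ batches is at most $9k_j\Delta^2\le9/64$. By Pinsker's inequality, each of the first $k_{j+1}$ episodes uses the wrong sign with probability at least $1/4$, at a cost of $2\Delta$. Hence
$$\epsilon^2k_{j+1}\le16\epsilon\mathcal R\sqrt{y_j}.$$
If $16\epsilon\mathcal R<1$, induction gives $\epsilon^2K<1$, a contradiction. So $y_{j+1}\le16\epsilon\mathcal R\sqrt{y_j}$. Since $y_0=1$, we get $\epsilon^2K\le(16\epsilon\mathcal R)^{2-2^{1-M}}$. The claim follows from $1/(2-2^{1-M})\ge1/2+2^{-M-1}$. ∎

## C Efficient Implementation

Algorithm 2 and the action elimination step use dynamic programming. By Lemma 4, each $\mathcal D_j$ is a nonempty polytope with polynomially many constraints. It remains to find a design satisfying (2). Its existence is the diagonal case of the Kiefer–Wolfowitz theorem, as in Lemma 1 of Zhang et al. (2022).

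**Lemma 5.** *With $D=SAH$, a point satisfying (2) can be found by solving $O(D\ln D)$ linear programs.*

*Proof.* Discard the coordinates that vanish on $\mathcal D_j$. Let $\mu$ be the average of one maximizer of each remaining coordinate. Then $\sum_x\ln\mu(x)$ is within $D\ln D$ of its maximum over $\mathcal D_j$.

While some $d\in\mathcal D_j$ has $\sum_xd(x)/\mu(x)>2D$, replace $\mu$ by $(1-t)\mu+td$, where $t=1/(2D)$. The objective increases by at least
$$D\ln(1-t)+\ln\Big(1+t\sum_x\frac{d(x)}{\mu(x)}\Big)\ge D\ln(1-t)+\ln2>0.1.$$
So there are $O(D\ln D)$ iterations. ∎

## D Proof of Theorem 1

**The good event.** Within a batch, the number of visits to $x$ is binomial. Given that number, the observed next states are i.i.d. with law $P_x$.

Apply parts 1 and 2 of Lemma 3 to each triple and transition in its window, in both calls of Algorithm 2. Apply parts 1 and 3 to each triple in each batch of Algorithm 3, with the function $\overline V_{h+1}$. The total failure probability is at most $9S^2AHK\,e^{-\iota}=\delta$. We assume below that all these bounds hold.

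### D.1 Guided Exploration

Put $\Lambda=\exp(16(L-1)\rho/\gamma^2)$ and $\zeta=8\iota\Lambda\sqrt{S^3A^2H^3}\,n^{\gamma-1/2}$.

**Lemma 6.** *The output of Algorithm 2 satisfies $\underline P\le P$. For every policy $\pi$ using allowed actions and every allowed $x$,*
$$0\le d^\pi(x)-d^\pi_{\underline P}(x)\le\zeta\sqrt{d^\pi(x)},\tag{3}$$
$$\Big(1-\sum_{s'}\underline P_x(s')\Big)\sqrt{d^\pi(x)}\le6\zeta\sqrt{S\iota}.\tag{4}$$

*Proof.* Part 2 of Lemma 3 gives $0\le\sqrt{P_x(s')}-\sqrt{\underline P_x(s')}\le2\sqrt{\iota/N(x)}$, and this also holds for unvisited triples. Thus
$$0\le P_x(s')-\underline P_x(s')\le4\sqrt{P_x(s')\iota/N(x)}.\tag{5}$$

Fix $x=(h,s,a)$, and let $R,\nu$ be the model and policy of its window. Let $R'$ equal $\underline P$ on earlier windows and $P$ elsewhere. Under any Markov policy, $R$ and $R'$ give the same mass vector at the start of the window. At most $L-1$ further transitions lead to layer $h$, and their kernels agree up to $e^{\pm\epsilon}$. Lemma 1 therefore applies in both directions.

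By Lemma 4, $d_R^\pi(x)\le SAH\,d_R^\nu(x)$. Using also $d^\nu_{R'}\le d^\nu$, we obtain
$$d^\pi_{\underline P}(x)\le d^\pi_{R'}(x)\le\Lambda\big(SAH\,d_R^\nu(x)\big)^{1-\gamma}\le SAH\Lambda^2\,d^\nu(x)^{1-2\gamma}.$$
Part 1 of Lemma 3 gives $d^\nu(x)\le4\iota N(x)/n$. Hence
$$d^\pi_{\underline P}(x)\le\tau N(x),\qquad\tau=4\iota SAH\Lambda^2n^{2\gamma-1}.\tag{6}$$

Let $\phi_j(s')$ be the true probability that $\pi$ visits $x$ when started in $s'$ at layer $j$. Decomposing by the step at which mass is lost,
$$d^\pi(x)-d^\pi_{\underline P}(x)=\sum_{j<h}\ \sum_{y\text{ in layer }j}\ \sum_{s'}d^\pi_{\underline P}(y)\,(P_y-\underline P_y)(s')\,\phi_{j+1}(s').$$
By (5) and (6), each term is at most $4\sqrt{\iota\tau}\sqrt{d^\pi(y)P_y(s')\phi_{j+1}(s')}$. For each $j$, the at most $S^2A$ quantities under the last root sum to $d^\pi(x)$. Cauchy's inequality gives (3), since $4\sqrt{\iota\tau}\,HS\sqrt A=\zeta$.

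Finally, (3) and (6) imply $d^\pi(x)\le2\tau N(x)+\zeta^2\le2\zeta^2N(x)$. Summing (5) over $s'$ now gives (4). ∎

Write $\zeta_1,\zeta_2$ for the values of $\zeta$ in the two calls. The choice of $L$ ensures $\Lambda\le n_1^\gamma$, so
$$\zeta_i\le8\iota\sqrt{S^3A^2H^3}\,n_i^{-0.495}.\tag{7}$$

### D.2 Action Elimination

Define $g(x)=\overline V_h(s)-r(x)-P_x\overline V_{h+1}$ and $\chi=12\zeta_1H^2S\sqrt{A\iota}$. Telescoping gives
$$\langle d^\pi,g\rangle=\overline V_1(s_1)-V_1^\pi(s_1).\tag{8}$$

**Lemma 7.** *We have $\overline V\ge V^*$ and $g\ge0$, and optimal actions remain allowed. Every allowed $x$ satisfies $g(x)\sqrt{u(x)}\le\chi$. Moreover, for every $\pi$,*
$$\sum_xd^\pi(x)\,\mathbb V(P_x,\overline V_{h+1})\le2H^2.$$

*Proof.* The vector $P_x-\underline P^1_x$ is nonnegative with mass $z(x)$. Backward induction gives $0\le\underline Q\le Q^*\le\overline Q\le H-h+1$ and $\overline Q(x)\ge r(x)+P_x\overline V_{h+1}$. This proves the first sentence.

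Let $\omega=\overline Q-\underline Q$. Then $\omega(x)\le Hz(x)+P_x\max_{a'}\omega(h+1,\cdot,a')$. Let $\lambda(y)$ be the probability of visiting $y$ when we start from $x$ and then act greedily for $\omega$. Unrolling gives $\omega(x)\le H\sum_y\lambda(y)z(y)$. Since $u(y)\ge u(x)\lambda(y)$, inequality (4) yields
$$\omega(x)\sqrt{u(x)}\le6H\zeta_1\sqrt{S\iota}\sum_y\sqrt{\lambda(y)}\le\chi/2.$$
If $x$ is allowed, then
$$g(x)\le\overline V_h(s)-\underline Q(x)\le\overline V_h(s)-\underline V_h(s)+\omega(x)\le2\max_{a'}\omega(h,s,a').$$
As $u(h,s,a)$ does not depend on $a$, the bound on $g$ follows.

For the variance, use $0\le P_x\overline V_{h+1}\le\overline V_h(s)\le H$. After shifting the index of the squared terms, the sum is at most
$$\mathbb E_\pi\sum_h\big[\overline V_h(s_h)^2-(P_{x_h}\overline V_{h+1})^2\big]\le2H\,\mathbb E_\pi\sum_h\big[\overline V_h(s_h)-P_{x_h}\overline V_{h+1}\big]=2H\overline V_1(s_1)\le2H^2.\qquad∎$$

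Combining Lemma 7 with (3) and (8), every policy using allowed actions satisfies
$$V_1^*(s_1)-V_1^\pi(s_1)\le SAH\chi,\qquad0\le\langle d^\pi-d^\pi_{\underline P^2},g\rangle\le\xi:=SAH\chi\zeta_2.\tag{9}$$

### D.3 Policy Elimination

**Lemma 8.** *For every $d\in\mathcal D_{j+1}$, the policy $\pi[d]$ is $(4\beta_j+\xi)$-optimal.*

*Proof.* The true occupancy vector of $\pi[\mu_j]$ is at least $\mu_j$. If $K_j\mu_j(x)\ge4\iota$, then $x$ is visited at least $K_j\mu_j(x)/4$ times, so
$$|\hat g(x)-g(x)|\le\sqrt{\frac{8\iota\,\mathbb V(P_x,\overline V_{h+1})}{K_j\mu_j(x)}}+\frac{4H\iota}{K_j\mu_j(x)}.$$
Otherwise the same bound holds because the left side is at most $H$.

Each $d\in\mathcal D_j$ is dominated by the true occupancy vector of $\pi[d]$. Cauchy's inequality, (2) and Lemma 7 therefore give $|\langle d,\hat g-g\rangle|\le\beta_j$.

Consequently, a minimizer $d^\circ$ of $\langle\cdot,g\rangle$ over $\mathcal D_1$ is never eliminated, and each $d\in\mathcal D_{j+1}$ has $\langle d-d^\circ,g\rangle\le4\beta_j$. Let $\pi^*$ be an optimal policy using allowed actions. By (8) and (9),
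$$V_1^*(s_1)-V_1^{\pi[d]}(s_1)=\langle d^{\pi[d]}-d^{\pi^*},g\rangle\le\langle d,g\rangle+\xi-\langle d^\circ,g\rangle\le4\beta_j+\xi.\qquad∎$$

### D.4 Putting All Together

The algorithm uses at most $2\lceil H/L\rceil+\lceil\log_2\log_2K\rceil$ batches, and $H/L=O(1+H\rho/\ln K)$. All batch lengths are fixed in advance. They cover all $K$ episodes, because the last $K_j$ is at least $K$.

The first stage has regret at most $H^2n_1$. By (7) and (9), the second has regret at most
$$Hn_2\cdot SAH\chi=\tilde O\big(S^{3.5}A^{2.5}H^{5.5}K^{0.448}\big).$$
By Lemma 8, the third has regret at most $HK_1+4\sum_jK_{j+1}\beta_j+K\xi$. Here $K_{j+1}/\sqrt{K_j}\le3\sqrt K$ and $K_{j+1}/K_j\le2K^{1/4}$, so the first two terms are $\tilde O(\sqrt{SAH^3K}+SAH^2K^{1/4})$. Finally, (7) gives $K\xi=\tilde O(S^5A^{3.5}H^6K^{0.446})$. Adding the three stages proves the theorem. ∎

## E Other Missing Proofs

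Notation introduced in each subsection is local to it.

### E.1 Proof of Lemma 1

Assume $\mu\ne0$. Let $p_h=\mu P_1\cdots P_h$ and $q_h=\mu\tilde P_1\cdots\tilde P_h$. These vectors have the same support, and we ignore states outside it. For $\alpha\in I=[1-3\gamma/2,\,1-\gamma/2]$, define
$$F_h(\alpha)=\sup\big\{\ln(p_hf)-\alpha\ln(q_hf):f\in[0,1]^S,\ q_hf>0\big\}.$$
We have $F_0\le0$. Moreover, $\ln p-(1-\gamma)\ln q$ is at most the average of $F_L$ over $I$. It suffices to show that each step raises this average by at most $\min\{\epsilon^2/\gamma,\,16S\epsilon^3/\gamma^2\}$.

**Step 1: reduction to $2S$ points.** Put $\theta=1/(1+e^\epsilon)$. For a state $s$, let $a=(\tilde P_{h+1}f)(s)$ and $b=(P_{h+1}f)(s)$. Then $b\le e^\epsilon a$ and $1-b\ge e^{-\epsilon}(1-a)$. So $(a,b)$ lies on or below the broken line through $(0,0)$, $(\theta,1-\theta)$ and $(1,1)$.

It follows that $(q_{h+1}f,\,p_{h+1}f)$ lies on or below the upper boundary of the polygon formed by all combinations, with coefficients in $[0,1]$, of the vectors
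$$\big(\theta q_h(s),\,(1-\theta)p_h(s)\big),\qquad\big((1-\theta)q_h(s),\,\theta p_h(s)\big).$$
There are at most $2S$ such vectors, with slopes $e^{\pm\epsilon}p_h(s)/q_h(s)$.

The upper boundary has at most $2S$ nonzero vertices, each the sum of the vectors whose slope is at least some threshold. Fix such a vertex. Let $U_0$ be the set of states contributing both vectors, and $U_1\supseteq U_0$ the set contributing at least one. With $a_i=q_h(U_i)$ and $b_i=p_h(U_i)$, the vertex is
$$(a_*,b_*)=\big((1-\theta)a_0+\theta a_1,\ \theta b_0+(1-\theta)b_1\big).$$
Put $\ell_i(\alpha)=\ln b_i-\alpha\ln a_i$, with $\ell_0=-\infty$ if $U_0$ is empty. Define the *excess* of the vertex by
$$E(\alpha)=\ln b_*-\alpha\ln a_*-\max\{\ell_0(\alpha),\ell_1(\alpha)\}.$$
We have $\ell_0,\ell_1\le F_h$. Each region $\{(a,b):a\ge0,\ b\le ca^\alpha\}$ is convex and contains the origin. Therefore
$$F_{h+1}(\alpha)\le F_h(\alpha)+\max_{\text{vertices}}E(\alpha).\tag{10}$$
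The vertices do not depend on $\alpha$.

**Step 2: the size of the excess.** Let $t=\ln(a_1/a_0)\in[0,\infty]$ and $\delta_i=\max\{\ell_0,\ell_1\}-\ell_i\ge0$. For finite $t$,
$$e^{E(\alpha)}=\frac{\theta e^{-\delta_0}+(1-\theta)e^{\alpha t}e^{-\delta_1}}{(1-\theta+\theta e^t)^\alpha}.\tag{11}$$
Thus $E(\alpha)\le G(t)$, where
$$G(t)=\ln\big(\theta+(1-\theta)e^{\alpha t}\big)-\alpha\ln\big(1-\theta+\theta e^t\big).$$
If $U_0$ is empty, then $E(\alpha)=\lim_{t\to\infty}G(t)$.

Let $\psi(v)=1/(1+e^{-v})$ and $\beta=1-\alpha\ge\gamma/2$. We have $G(0)=0$ and
$$G'(t)=\alpha\big[\psi(\alpha t+\epsilon)-\psi(t-\epsilon)\big]=\alpha\,\psi'(v_t)\,(2\epsilon-\beta t)$$
for some $v_t$ between the two arguments. Since $0<\psi'\le1/4$,
$$G(t)\le\min\Big\{\frac{\epsilon t}2,\ \frac{\epsilon^2}{2\beta}\Big\}\le\frac{\epsilon^2}\gamma.\tag{12}$$
This proves the quadratic bound. If $\epsilon>\gamma/12$, it implies the cubic bound as well. So assume $\epsilon\le\gamma/12$.

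**Step 3: where the excess is positive.** For $t\le5\epsilon/\beta$ we have $t\le5/6$, so $|v_t|\le1$ and $\psi'(v_t)\ge1/6$. Integrating the positive and negative parts of $G'$ separately,
$$G(5\epsilon/\beta)\le\alpha\Big(\frac14\cdot\frac{2\epsilon^2}\beta-\frac16\cdot\frac{9\epsilon^2}{2\beta}\Big)<0.$$
Beyond this point $G$ decreases. Hence $E(\alpha)>0$ forces $0<t<5/6$.

In that range, the ratio of $(1-\theta)e^{\alpha t}$ to $\theta$ lies in $[1,e]$, so each is at least a quarter of their sum. One of $\delta_0,\delta_1$ equals $\Delta=|t'-\alpha t|$, where $t'=\ln(b_1/b_0)$. By (11) and (12),
$$E(\alpha)\le\frac{\epsilon t}2-\frac{1-e^{-\Delta}}4.$$
So $E(\alpha)>0$ implies $1-e^{-\Delta}<2\epsilon t<1/2$, and hence $\Delta\le4\epsilon t$. Equivalently, $|\alpha-t'/t|\le4\epsilon$.

Thus each vertex has positive excess only within an interval of length $8\epsilon$, where the excess is at most $\epsilon^2/\gamma$. Since $|I|=\gamma$, inequality (10) shows that the average of $F_h$ grows by at most
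$$2S\cdot\frac{8\epsilon}\gamma\cdot\frac{\epsilon^2}\gamma=\frac{16S\epsilon^3}{\gamma^2}.\qquad∎$$

### E.2 Proof of Lemma 2

We first solve a game on piecewise linear functions, and then turn the solution into two Markov chains.

A *profile* is a continuous function on an interval, with a finite set of nodes that includes the endpoints. It is linear on each *piece* between consecutive nodes. Two moves are free:

- inserting a node without changing the function;
- deleting an interior node, which replaces two pieces by their chord.

In a *round*, we choose any set of pieces, insert their midpoints, and move each midpoint vertically by at most half the horizontal length of its piece. A piece of slope $v$ then becomes two pieces of slopes $v+t$ and $v-t$, with $|t|\le1$.

**Lemma 9.** *Let $N\ge1$ be an integer, let $B$ be the power of two in $[1152N^2,2304N^2)$, and let $W=2^{j_0}\ge BN$. For $1\le n\le N$ there is a procedure $\mathtt{Tent}(n)$ that turns one piece of slope $0$ into two equally long pieces of slopes $2^{n-2}$ and $-2^{n-2}$. It takes*
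$$T(n)\le9\max\{4^n,\,8^n/W\}$$
*rounds, uses at most $19W$ pieces at any time, and keeps all slopes within $\pm6\cdot2^n$.*

*Proof.* The game is preserved by scaling both axes equally, multiplying heights by a number in $[-1,1]$, and adding a linear function. So $\mathtt{Tent}(n)$ can be run on any piece, to change its slope by $\pm t$ for any $|t|\le2^{n-2}$. We construct it by induction on $n$, on the interval $[0,3\cdot2^n]$.

*Splines.* Let $b$ be the quadratic B-spline: the $C^1$ function supported on $[0,3]$ whose second derivative is $1,-2,1$ on the three unit intervals. Its maximum is $b(3/2)=3/4$. Put $b_j(y)=4^jb(y/2^j)$, so that $|b_j''|\le2$. The classical refinement identity is
$$b_{j+1}(y)=b_j(y)+3b_j(y-2^j)+3b_j(y-2\cdot2^j)+b_j(y-3\cdot2^j).\tag{13}$$
It follows by comparing second derivatives, since the convolution of $(1,3,3,1)$ with $(1,-2,1)$ is $(1,1,-2,-2,1,1)$.

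The procedure maintains a target function $\Psi$, initially zero. Between operations, all nodes lie on its graph. We check below that $|\Psi''|\le2$ throughout. At the midpoint of a piece of length $\sigma$, the profile is then within $\sigma^2/4$ of $\Psi$.

*Two operations.* Let $J$ be an interval whose endpoints are nodes.

- **Refine.** Suppose the nodes of $J$ have spacing $\sigma=2^i\ge2$. On one piece after another, run $\mathtt{Tent}(i+1)$ to place the midpoint on the graph of $\Psi$. This is possible because the required slope change is at most $\sigma/2$. The spacing is halved.
- **Sweep.** Suppose the nodes of $J$ are the integers in $J$, and $\phi$ is a positive multiple of a spline supported on $J$. Add $\phi$ to $\Psi$ in $\lceil4\max\phi\rceil$ equal portions, using two rounds per portion. The first round places the half-integers of $J$ on the new graph, after which we delete the interior integers. The second places those integers on the new graph, after which we delete the half-integers. Each displacement is at most $1/4+1/4$ and occurs on a piece of length one, so the rounds are legal.

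*The recursion.* Put $\eta=1/(16N)$. For $j\ge j_0$, the routine $\mathtt{Add}(j,y_0)$ adds $\eta b_j(\cdot-y_0)$ to $\Psi$. It acts on $J=[y_0,y_0+3\cdot2^j]$, whose nodes have spacing $2^j/B$ before and after the call.

- If $j=j_0$, refine until the spacing is one, and sweep.
- If $j>j_0$, refine once, and make the eight calls of $\mathtt{Add}(j-1,\cdot)$ given by (13).

In both cases the routine finishes by deleting the nodes it added.

For $n\le j_0$, $\mathtt{Tent}(n)$ inserts all integers and sweeps with $\phi=b_n/2$. For $n>j_0$, it inserts the grid of spacing $2^n/B$ and calls $\mathtt{Add}(n,0)$ a total of $8N$ times. Either way, $\Psi$ ends as $b_n/2$. Deleting all interior nodes except the midpoint leaves slopes $\pm2^{n-2}$. Every $\mathtt{Tent}$ called inside $\mathtt{Add}(j,\cdot)$ has index less than $j$, so the recursion is well founded.

*Curvature and slopes.* At all times, $\Psi$ is $cb_n$ with $0\le c\le1/2$, plus translates of the $b_j$ with $j_0\le j<n$. At each such level the coefficients are nonnegative and total at most $8\eta$. Hence $|\Psi''|\le1+16\eta N=2$.

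Since $\Psi'$ vanishes at both endpoints, $|\Psi'|\le3\cdot2^n$, and the same bound holds for the chords of $\Psi$. A sweep changes such a slope by at most $1$. By induction, a nested $\mathtt{Tent}$ changes it by at most $6\cdot2^{n-1}$. All slopes therefore stay within $\pm6\cdot2^n$.

*Number of pieces.* The active calls of $\mathtt{Add}$ have distinct indices, and so do the active calls of $\mathtt{Tent}$. Each call with index above $j_0$ holds at most $3B$ nodes of its own. In addition, at most one $\mathtt{Add}(j_0,\cdot)$ and one $\mathtt{Tent}$ of index at most $j_0$ are active, each holding at most $6W$ nodes. The number of pieces is at most $1+6BN+12W\le19W$.

*Number of rounds.* For $n\le j_0$, the sweep takes $3\cdot4^n$ rounds. Let $n>j_0$, and let $a_j$ be the cost of $\mathtt{Add}(j,\cdot)$.

At level $j_0$, refining spacing $\sigma$ costs at most $(3W/\sigma)\cdot12\sigma^2$ rounds. Summing over the powers of two $\sigma\le W/B$ and adding the sweep,
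$$a_{j_0}\le72W^2/B+2\lceil3\eta W^2\rceil\le9\eta W^2=9\eta\,8^{j_0}/W.$$
For $j>j_0$, the induction hypothesis and $2^j\ge W$ give
$$a_j\le8a_{j-1}+3B\,T(j+1-\log_2B)\le8a_{j-1}+\frac{108\cdot8^j}{BW}.$$
Hence $a_n\le(9\eta+108N/B)\,8^n/W$, and
$$T(n)=8Na_n\le\Big(\frac92+\frac{864N^2}B\Big)\frac{8^n}W\le\frac{9\cdot8^n}W.\qquad∎$$

**From profiles to Markov chains.** Take $N=\lceil\log_2(2/\epsilon)\rceil$, and let $W$ be the largest power of two not exceeding $S_0/19$. If $C_0$ is large enough, then $W\ge BN$. Run $\mathtt{Tent}(N)$ on $[0,1]$, and put $\lambda=1/(12\cdot2^N)$. Every slope $v$ that occurs satisfies $|\lambda v|\le1/2$.

The states are the pieces. We maintain the invariant that a piece of length $\sigma$ and slope $v$ has probability $\sigma$ under $\tilde P$ and probability $\sigma(1+\lambda v)$ under $P$. Each move is implemented by kernels that preserve this invariant.

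- An insertion splits a state in proportion to the two lengths, in both chains.
- A deletion merges two states, in both chains. The slope of the chord is the length-weighted average of the two slopes, as the invariant requires.
- In a round, a piece of slope $v$ splits into halves of slopes $v\pm t$. Their transition probabilities are $1/2$ under $\tilde P$ and $\frac12\big(1\pm\frac{\lambda t}{1+\lambda v}\big)$ under $P$.

For a round, $|P_h-\tilde P_h|\le2\lambda\tilde P_h\le\frac\epsilon2\tilde P_h$. Free moves use the same kernel in both chains, so composing them with an adjacent round preserves this bound. The chains therefore have $T(N)=O(1/\min\{\epsilon^2,S_0\epsilon^3\})$ steps and at most $S_0$ states per layer.

The final left piece has probability $1/2$ under $\tilde P$ and $\frac12(1+\frac1{48})=\frac{49}{96}$ under $P$. From this piece, declare success with probability $96/97$. Declare failure in all other cases, and fold this choice into the last step. The success probabilities are $48/97$ and $49/97$. ∎
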